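# Sharp Gaps and Sum-of-Squares Lower Bounds for Robust Appointment Scheduling Under Patient No-Shows

Claude

*Autonomous unpublished manuscript*

This paper determines how much is lost when the copositive model of Kong et al. (2020) for scheduling under time-dependent no-shows is approximated by semidefinite programs. We consider $m$ patients with unit service times and uncorrelated attendance, fixed cost rates, and any show-up curve of bounded variation that stays away from 0 and 1. The relative spare capacity $\delta$ lies between $m^{-1/100}$ and a small constant. We show that the doubly nonnegative approximation overestimates the optimal worst-case cost by a factor $\Theta(\log m/\log(1/\delta))$. The same gap holds for the degree-$d$ sum-of-squares relaxation, even with binary constraints added, whenever $d\log m$ is at most a fixed small power of $1/\delta$. A constant-factor guarantee over all these sessions therefore requires degree $m^{\Omega(1)}$. We also give sessions, with a waiting cost rate that vanishes as $m$ grows, in which every schedule selected by a fixed level of the hierarchy is suboptimal by a factor $\Omega(\sqrt{\log m/\log\log m})$.

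*Key words:* Distributionally Robust Optimization; Copositive Program; Sum of Squares; Appointment Scheduling; Patient No-shows

## 1. Introduction

Suppose that a clinic manager has estimated how show-up rates vary over the day. She wants a template that protects her against every uncorrelated attendance pattern with those rates, so she writes down the copositive model of Kong et al. (2020). To solve it she substitutes a semidefinite program, and obtains a schedule and a cost guarantee. If the guarantee is disappointing, is it the uncertainty or the substitution that is to blame? Would a larger semidefinite program help?

Semidefinite approximation is the usual way to compute with the conic models introduced by Natarajan et al. (2011), and Kong et al. (2013) report that it produces good appointment schedules. Exact tractable formulations are known when less information is used, such as marginal moments (Mak et al. 2015) or certain block-diagonal covariance information (Padmanabhan et al. 2021). Gökmen and Yıldırım (2022) characterize exactness of the doubly nonnegative relaxation for standard quadratic programs. We know of no earlier unbounded gap for the uncorrelated no-show model, at any level of a hierarchy.

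This paper makes three contributions, under the assumptions of Section 2. First, we find the order of the gap of the doubly nonnegative approximation. It is $\Theta(\log m)$ at any fixed, sufficiently high utilization below one, for every admissible show-up curve. Second, we show that closer to full utilization the sum-of-squares hierarchy gains at most a constant factor over its first level, up to a degree polynomial in the inverse spare capacity. Third, we show that when waiting is cheap the error affects the schedule itself. All three results concern global minimizers, so they do not depend on how the search over schedules is carried out.

Two lines of work are closest to our proofs. The first concerns orthogonal random variables. We adapt the dyadic argument behind the Rademacher–Menshov inequality, in the variational form of Lewko and Lewko (2012). We also use a randomly rotated Hilbert kernel, as Narayanan (2018) does for pairwise independent walks. The order $m\log m$ of the exact cost at fixed utilization has a known counterpart in linear probing (Pagh et al. 2009, Pătraşcu and Thorup 2016). These papers bound true expectations, whereas our main task is to separate true expectations from their relaxations.

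The second line concerns degree lower bounds. Kurpisz et al. (2017) prove one for a deterministic scheduling problem. Stengle (1996) uses extremal properties of polynomials to bound the degree of certificates, and Dickinson et al. (2013) show that rescaling can defeat any fixed level of Parrilo's hierarchy. Our construction also relies on widely separated scales. Here the scales come from the queue itself, and the data can be as plain as a constant show-up rate.

Section 2 describes the model and its relaxations. Section 3 states the results, Section 4 gives the main construction, and Section 5 concludes. Proofs are in the appendices.

## 2. The Model

### 2.1. Schedules and Worst-Case Costs

A session of length $n$ has $m$ patients, each needing one unit of service. A schedule is a vector $\mathbf s=(s_0,\dots,s_m)\ge0$ with sum $n$. Patient $i$ is due at $g_i=s_0+\dots+s_{i-1}$, and the provider starts at $g_1$. Let $b_i$ denote attendance, and let $W_1=0$ and $W_{i+1}=(W_i+b_i-s_i)^+$. With positive rates $c_w,c_I,c_O$ for waiting, idle time and overtime, the cost is

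$$f(\mathbf s,\mathbf b)=c_w\sum_{i=1}^m b_iW_i+c_OW_{m+1}+c_I\Big(W_{m+1}+\sum_{i=1}^m(s_i-b_i)\Big).\tag{1}$$

All three terms are nonnegative.

Fix $\kappa\in(0,1/2)$. A *show-up curve* is a function $p:[0,n]\to[\kappa,1-\kappa]$ of total variation at most $1/\kappa$. Constant, monotone and unimodal curves in this range all qualify. Put $p_i=p(g_i)$, $\sigma_i^2=p_i(1-p_i)$ and $\xi_i=b_i-p_i$. As in Section 4.2 of Kong et al. (2020), the moments are

$$E b_i=E b_i^2=p_i,\qquad E b_ib_j=p_ip_j\quad(i\ne j).\tag{2}$$

Let $Z_P(\mathbf s)$ be the supremum of $Ef$ over laws that satisfy (2) and are supported on $\{\mathbf b\ge0,\ \sum_i b_i\le m\}$. This is the value of their completely positive program. Let $Z_B(\mathbf s)$ be the supremum over such laws on $\{0,1\}^m$.

The *spare capacity* $\delta$ of a session and the *slack* of a schedule are defined by

$$\int_0^n\frac{dt}{p(t)}=(1+\delta)m,\qquad \Delta(\mathbf s)=\sum_{i=1}^m(s_i-p_i).\tag{3}$$

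For a constant curve, the first equation says $n=(1+\delta)pm$.

### 2.2. Semidefinite Approximations

Write $\nabla y_i=y_i-y_{i-1}$ and $\bar c=(c_I+c_O)/c_w$. Set $y_0=0$, $z_i=b_i+\nabla y_i$ for $i\le m$, and $z_{m+1}=\bar c-y_m$. Linear programming duality gives

$$f(\mathbf s,\mathbf b)=c_I\sum_{i=1}^m(s_i-b_i)+c_w\max\Big\{\sum_{i=1}^m(b_i-s_i)y_i:\ \mathbf y\ge0,\ \mathbf z\ge0\Big\}.\tag{4}$$

This is the network flow formulation of Kong et al. (2020), scaled by $c_w$ and without the dummy node, which need carry no flow. Each relaxation maximizes

$$c_I\Delta(\mathbf s)+c_w\sum_{i=1}^m\tilde E[(b_i-s_i)y_i]\tag{5}$$

over linear functionals $\tilde E$ on polynomials in $(\mathbf b,\mathbf y)$ that satisfy $\tilde E1=1$ and (2).

- **The doubly nonnegative value $Z_{SDP}(\mathbf s)$.** We require $\tilde Eq^2\ge0$ for affine $q$, and $\tilde E[vv']\ge0$ for $v,v'\in\{1,b_i,m-\sum_jb_j,y_i,z_i\}$. This replaces the completely positive cone by positive semidefinite matrices with nonnegative entries.
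- **The degree-$d$ value $Z_d(\mathbf s)$, for $d\ge2$.** We require $\tilde E[(b_i^2-b_i)q]=0$ for $\deg q\le d-2$, and
$$\tilde E[v_1\cdots v_t\,q^2]\ge0\quad\text{for } v_1,\dots,v_t\in\{b_i,1-b_i,y_i,z_i\},\quad t\ge0,\quad t+2\deg q\le d.\tag{6}$$

The second relaxation includes all products of constraints as well as the binary constraints. It is thus at least as tight as the relaxation of Lasserre (2001) of the same degree in these variables. We have

$$Z_B\le Z_P\le Z_{SDP},\qquad Z_B\le Z_d\le Z_2\le Z_{SDP}.$$

A star denotes the infimum over schedules.

Throughout, $m$ is sufficiently large. The letters $c,C$ denote positive constants depending only on $\kappa,c_I,c_O$. In Theorem 1 and Corollary 1 they may also depend on $c_w$. A *dyadic interval* is a set of integers $(j\ell,(j+1)\ell]$ with $\ell$ a power of two.

## 3. The Cost of Semidefinite Approximation

**THEOREM 1.** *Fix $\kappa,c_w,c_I,c_O$. There are a constant $\delta_0>0$ and an absolute constant $C_0$ such that the following hold, uniformly over all show-up curves and all sessions with $m^{-1/100}\le\delta\le\delta_0$.*

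*(a) $Z_P^*$ and $Z_B^*$ are $\Theta\big(m\log m\,\log(1/\delta)/\delta\big)$.*

*(b) $Z_{SDP}^*$ and $Z_2^*$ are $\Theta\big(m\log^2m/\delta\big)$.*

*(c) $Z_d^*=\Theta\big(m\log^2m/\delta\big)$ for every $d\ge2$ with $(d\log m)^{C_0}\le1/\delta$. The implied constants do not depend on $d$.*

**COROLLARY 1.** *Let $K\ge1$. If $Z_d^*\le KZ_P^*$ for all $m$-patient sessions in Theorem 1 with a given constant show-up rate, then $d\ge m^{c/K}/\log m$.*

The next result concerns the decision. The scheduler can trade waiting against idle time through $s_0$, and the relaxations strike this balance at the wrong point.

**THEOREM 2.** *Fix $c_I,c_O$ and a constant show-up rate, and let $n=m$. Let $d\ge2$ be such that $\epsilon=(d\log m)^{-C_0}\ge m^{-1/200}$, and set $c_w=\epsilon^2/\log^2m$. Every minimizer $\mathbf s$ of $Z_d$, and every minimizer of $Z_{SDP}$, satisfies*

$$Z_P(\mathbf s)\ge Z_B(\mathbf s)\ge c\sqrt{\frac{\log m}{\log(d\log m)}}\;Z_P^*.$$

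Both theorems rest on two propositions, in which $\delta$ is a free parameter.

**PROPOSITION 1.** *Let $1/m\le\delta\le1/2$ and $\bar c\le m$. If $s_i\ge p_i+\delta$ for $i=1,\dots,m$, then*

$$Z_P(\mathbf s)\le c_I\Delta(\mathbf s)+Cc_w\,\frac{m\log m\log(1/\delta)}{\delta}+C\sqrt m\log m,$$

$$Z_{SDP}(\mathbf s)\le c_I\Delta(\mathbf s)+Cc_w\Big(\frac{m\log^2m}{\delta}+\sqrt{\bar c}\,m\log m\Big).$$

**PROPOSITION 2.** *Let $m^{-1/100}\le\delta\le\delta_0$, and suppose that $d=2$ or $(d\log m)^{C_0}\le1/\delta$. If $\Delta(\mathbf s)\le2\delta m$, then $Z_d(\mathbf s)\ge c\,c_w\,m\log^2m/\delta$.*

Proposition 2 is the main step, and we turn to it next.

## 4. An Approach of Infeasible Flows and Rare Scenarios

We construct $\tilde E$ as an honest expectation under a law whose flows are often infeasible. Attendance is independent, and the flow is a linear function of attendance. This already satisfies the constraints of degree two. For higher degrees we mix in rare scenarios with very large flows. They cost little, and no polynomial of low degree can vanish on them while detecting the infeasibility.

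### 4.1. Removing the End of the Session

Let $k$ be the power of two in $(m^{1/10}/2,m^{1/10}]$, and put

$$H=k^8,\qquad \gamma=c_0\,\frac{\log m}{\delta},\qquad a=C_a\gamma^2.$$

We choose $C_a$ large, then $c_0$ small, and then $\delta_0\le c_0$. Thus $\log m\le\gamma\le k^{1/8}$.

Let $m'$ be the largest multiple of $k^3$ not exceeding $m-m^{0.9}$. The *head* of the session consists of patients $1,\dots,m'$. Within the head we redefine the last slack as $z_{m'+1}=2H-y_{m'}$. Call a law on $\{0,1\}^{m'}\times\mathbb R^{m'}$ *$d$-admissible* if its expectation satisfies (2) and (6) for the head. Its *score* is

$$V=E\Big[\sum_{i\le m'}(b_i-s_i)y_i-y_{m'}\sum_{i>m'}s_i\Big].$$

**LEMMA 1.** *If a $d$-admissible law has score $V\ge0$, then $Z_d(\mathbf s)\ge c_I\Delta(\mathbf s)+c_wV/2$.*

### 4.2. A Flow That Is Linear in Attendance

For a power of two $k\ge8$, define the $k$-periodic kernel

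$$h_k(t)=\frac1k\cot\frac{\pi(t-1/2)}k.$$

With $w=e^{2\pi \mathrm i(t-1/2)/k}$ we have $w^k=-1$, and hence $h_k(t)=-\frac{\mathrm i}k\sum_{r=1}^{k-1}w^r$. Summing over a period gives

$$\sum_t h_k(t)=0,\qquad\sum_t h_k(t)h_k(t+r)=\mathbf 1\{k\mid r\}-\frac1k.\tag{7}$$

Also $|h_k|<1$, $\sum_t|h_k(t)|\le C\log k$, and $h_k(1-t)=-h_k(t)$. The kernel is positive for $1\le t\le k/2$, and $h_k(t)\ge1/(2\pi t)$ for $1\le t\le k/4$.

Divide the head into consecutive *cells* of $k^2$ patients, and each cell into $k$ consecutive *groups* of $k$ patients. Let $u(j)\in\{1,\dots,k\}$ be the group of patient $j$. Starting from zero in each cell, define

$$\nabla X_j=\frac1k\sum_l h_k(u(l)-u(j))\frac{\xi_l}{\sigma_l},\qquad \nabla U_j=-\xi_j+\frac1k\sum_{l:\,u(l)=u(j)}\xi_l,\tag{8}$$

where $l$ ranges over the cell. Write $\mathbf Y=\mathbf U+\gamma\mathbf X=\Phi\boldsymbol\xi$ and $\zeta_j=\xi_j+\nabla Y_j$. The term $\mathbf X$ creates covariance between flow and attendance. The term $\mathbf U$ makes the fluctuations $\zeta_j$ of the slacks small.

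For a sequence on a cell, let $\|\cdot\|_{BV}$ be its maximum absolute value plus its total variation.

**LEMMA 2.** *Under independent attendance the following hold.*

*(i) $\mathbf X$ and $\mathbf Y$ vanish at the end of every cell. Each row of $\Phi$ has absolute sum at most $k^3/2$. The coefficients of $\zeta_j$, as a linear form in $\boldsymbol\xi$, have sum of squares at most $C\gamma^2/k$.*

*(ii) $\mathrm{Cov}(X_i,X_j)\ge0$, $|\mathrm{Cov}(X_i,\nabla X_j)|\le1$, and $|\mathrm{Cov}(X_i,b_j)|\le C\log m$.*

*(iii) On the cell of $i$, $\|\mathrm{Cov}(Y_i,b_\cdot)\|_{BV}\le C\gamma\log m$ and $\|\mathrm{Cov}(Y_i,\zeta_\cdot)\|_{BV}\le C\gamma^2$.*

*(iv) Both $\sum_i\mathrm{Cov}(b_i,\gamma X_i)$ and $\sum_i\mathrm{Cov}(b_i,Y_i)$ are at least $c\gamma m\log m$.*

Suppose $\Delta(\mathbf s)\le2\delta m$. With independent attendance, each of the flows $a\mathbf 1+\gamma\mathbf X$ and $a\mathbf 1+\mathbf Y$ has score at least

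$$c\gamma m\log m-a\big(\Delta(\mathbf s)+m-m'\big)\ \ge\ c\gamma m\log m-3C_a\gamma^2\delta m\ \ge\ c\,\frac{m\log^2m}{\delta}.\tag{9}$$

The last step is what fixes $c_0$.

**LEMMA 3.** *Independent attendance with $\mathbf y=a\mathbf 1+\gamma\mathbf X$ is 2-admissible.*

### 4.3. Rare Scenarios

Now let $D=d\log m$ and assume $D^{C_0}\le1/\delta$, where $C_0\ge6$. Then $D^6\le\gamma$ and $D\le k^{1/16}$.

For $x=(\boldsymbol\beta,\boldsymbol\eta)\in\mathbb R^{m'}\times\mathbb R^{m'}$ with $|\beta_j|\le\kappa/4$, let $P_x$ be the law under which

$$b_j\sim\text{Bernoulli}(p_j+\beta_j)\ \text{independently},\qquad \mathbf y=\boldsymbol\eta+\Phi(\mathbf b-\mathbf p-\boldsymbol\beta).\tag{10}$$

The base point is $x_0=(\mathbf 0,a\mathbf 1)$.

Put $\theta=D^{-3}$ and $\varepsilon=\kappa/(4d)$. For a dyadic interval $I$ in the head with $|I|\le k^2$, let $I^+$ be the dyadic interval of length $k|I|$ containing it. Define two directions:

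$$r_I=(\varepsilon\mathbf 1_I,\mathbf 0),\qquad r_I'=(\mathbf 0,\boldsymbol\eta^I),\qquad\text{where }\eta^I_0=0,\quad\nabla\boldsymbol\eta^I=\varepsilon(k\mathbf 1_I-\mathbf 1_{I^+}).$$

The vector $\boldsymbol\eta^I$ is supported on $I^+$, vanishes at its last point, and is bounded by $k^3$.

A random parameter $x$, with law $\nu$, is drawn as follows. Draw $t,\tau,\alpha$ independently and uniformly from $[\theta,1]$, and draw $\ell$ uniformly from $\{1,2,4,\dots,k^2\}$. Then use one of two rules, each with probability $1/2$.

1. Select each dyadic interval of length $\ell$ independently with probability $t$. With independent fair signs, set $x=(\mathbf 0,\alpha H\mathbf 1)+\tau\sum\pm r_I$, summed over the selected intervals.
2. Draw one position uniformly from $\{1,\dots,k\}$. In each dyadic interval of length $k\ell$, select the dyadic subinterval of length $\ell$ in that position, independently with probability $t$. Set $x=(\mathbf 0,\alpha H\mathbf 1)+\tau\sum r'_I$.

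Let $\varrho=Q/H$, where $Q=D^{C_2}$ for an absolute constant $C_2$ fixed in Appendix B. We take $C_0=\max\{6,C_2\}$, so $Q\le1/\delta$. Our law is the mixture

$$\tfrac12P_{x_0}+\varrho\int P_x\,d\nu(x)+\big(\tfrac12-\varrho\big)P_{\rm cor}.\tag{11}$$

The last component repairs the moments. Under $P_{\rm cor}$ we set $\mathbf y=\mathbf 0$, and $\mathbf b$ has the following density with respect to independent attendance:

$$\prod_{\text{cells}}\Big(1-\frac{\varrho}{1/2-\varrho}\sum_{j<l\text{ in the cell}}\Gamma_{jl}\frac{\xi_j\xi_l}{\sigma_j^2\sigma_l^2}\Big),\qquad\Gamma_{jl}=\int\beta_j\beta_l\,d\nu.$$

Each factor is positive because $\varrho k^4\to0$. The fair signs give $\int\beta_j\,d\nu=0$, and $\Gamma_{jl}=0$ for patients in different cells. Under $P_{\rm cor}$ the means are $p_j$ and the off-diagonal covariances are $-\varrho\Gamma_{jl}/(1/2-\varrho)$. So (11) satisfies (2).

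**LEMMA 4.** *The law (11) is $d$-admissible.*

**Proof of Proposition 2.** In the rare scenarios $0\le y_i\le2H$, and $\sum_{i\ge1}s_i\le2m$. Their contribution to the score is therefore at least $-4Qm\ge-4m/\delta$. By (9), the law (11) has score at least $cm\log^2m/\delta$. For $d=2$ we use Lemma 3 instead. In both cases Lemma 1 gives

$$Z_d(\mathbf s)\ge c_I\Delta(\mathbf s)+c\,c_wm\log^2m/\delta.$$

Since $W_{m+1}\ge\sum_i(b_i-s_i)$, we also have $Z_d(\mathbf s)\ge Z_B(\mathbf s)\ge-c_O\Delta(\mathbf s)$. A positive combination of the two bounds eliminates $\Delta(\mathbf s)$. Q.E.D.

## 5. Conclusion

The copositive reformulation of the no-show model is exact, but its semidefinite approximations can lose an unbounded factor under the model's own uncorrelated moments. In sessions close to full utilization, raising the degree does not remove this loss at polynomial size.

The results are asymptotic and make no prediction for a twelve-slot session. They also leave two questions open. Theorem 1(c) needs small spare capacity, and we do not determine the gap at fixed $\delta$ for $d\ge3$. The lower bounds concern relaxations in the flow variables of (4), and formulations that track busy periods directly may behave better.

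## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Draw the attendance of the remaining patients independently, and let $B=\sum_{j>m'}b_j$. By Chebyshev's inequality, $B\ge2H$ with probability at least $1/2$. If $B<2H$, reset all flows to zero, which is feasible. Otherwise put $y_i=y_{m'}B^{-1}\sum_{j>i}b_j$ for $i>m'$.

Condition on the remaining attendance, with $B\ge2H$. Each new $y_i$ is a multiple of $y_{m'}$ by a number in $[0,1]$. Each new slack $z_i=b_i(B-y_{m'})/B$ is a nonnegative combination of $1$ and $2H-y_{m'}$, and $z_{m+1}=\bar c$. Hence (6) for the whole session follows from (6) for the head. The moments (2) hold as well.

Since $Ey_{m'}\ge0$, each new term $(b_i-s_i)y_i$ has conditional mean at least $-s_iEy_{m'}$. The sum in (5) is thus at least $V/2$. Q.E.D.

**Proof of Lemma 2.** Different cells are independent, so we work in one cell and number its patients from 1. Write $h=h_k$, and let $\phi_i\in(0,1]$ be the fraction of group $u(i)$ lying at or before $i$. Then $X_i=\sum_lK_{il}\xi_l/\sigma_l$ and $U_i=\sum_lU_{il}\xi_l$, where

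$$K_{il}=\phi_ih(u(l)-u(i))+\sum_{u<u(i)}h(u(l)-u),\qquad U_{il}=(\phi_i-\mathbf 1\{l\le i\})\,\mathbf 1\{u(l)=u(i)\}.$$

When $u(l)$ increases by one, the change in the sum over $u$ telescopes to two values of $h$. Hence $\|K_{i\cdot}\|_{BV}\le C\log k$. Clearly $\|U_{i\cdot}\|_{BV}\le C$. Since appointment times are nondecreasing, $\|\sigma_\cdot\|_{BV}\le C$. By (7),

$$\mathrm{Cov}(\nabla X_j,\nabla X_{j'})=\frac{\mathbf 1\{u(j)=u(j')\}}k-\frac1{k^2}.\tag{12}$$

Part (i) follows from these formulas, from (7), and from the fact that $\zeta_j$ is $\gamma\nabla X_j$ plus the average of $\boldsymbol\xi$ over the group of $j$.

Summing (12) gives

$$\mathrm{Cov}(X_i,\nabla X_j)=\frac{\#\{j'\le i:u(j')=u(j)\}}k-\frac i{k^2}.$$

This lies in $[-1,1]$ and is nonincreasing in $j$. So $\mathrm{Cov}(X_i,X_j)$ is concave in $j$ and vanishes at both ends of the cell, which makes it nonnegative. Together with $\mathrm{Cov}(X_i,b_l)=\sigma_lK_{il}$, this proves (ii).

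The first bound in (iii) follows from $\mathrm{Cov}(Y_i,b_l)=\sigma_l^2U_{il}+\gamma\sigma_lK_{il}$. For the second, $\mathrm{Cov}(Y_i,\zeta_j)$ is a sum of three terms:

- the group average of $\mathrm{Cov}(Y_i,b_\cdot)$, with norm at most $C\gamma\log m$;
- $\gamma\,\mathrm{Cov}(U_i,\nabla X_j)=\gamma h(u(i)-u(j))\,k^{-1}\sum_lU_{il}\sigma_l$, with norm at most $C\gamma\log m$;
- $\gamma^2\mathrm{Cov}(X_i,\nabla X_j)$, with norm at most $3\gamma^2$.

Since $\gamma\ge\log m$, part (iii) follows.

Finally, $K_{ii}\ge-1+\sum_{t=1}^{u(i)-1}h(t)$. By antisymmetry the sum is nonnegative, and it is at least $c\log k$ when $k/4\le u(i)-1\le3k/4$. Since $U_{ii}\ge-1$, part (iv) follows. Q.E.D.

**Proof of Lemma 3.** Squares have nonnegative expectation, and so does each single constraint. The slack $z_{m'+1}$ is a positive constant and $z_1=b_1+y_1$, so neither needs to be checked in products. The other slacks are $z_j=b_j+\gamma\nabla X_j$.

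By Lemma 2(ii), $Ey_iy_j\ge0$. The expectations of $y_ib_j$, $y_i(1-b_j)$ and $y_iz_j$ are at least $\kappa a-C\gamma\log m-\gamma^2$, which is nonnegative for large $C_a$.

By (8) and (12), the expectations of $b_iz_j$, of $z_iz_j$, and of $(1-b_i)z_j$ with $i\ne j$ are at least $\kappa^2-3\gamma^2/k>0$. Lastly, $E(1-b_j)z_j=-\gamma\sigma_jh_k(0)/k>0$. Q.E.D.

## Appendix B: Proof of Lemma 4

We write $A\lesssim B$ if $A\le D^{C'}B$ for an absolute exponent $C'$. Since $D\ge\log m$, this absorbs constants.

### B.1. Two Estimates

We use two standard inequalities.

- *Markov's inequality* (Borwein and Erdélyi 1995, Chapter 5): a polynomial $P$ of degree at most $e$ satisfies $\max_{[0,1]}|P'|\le2e^2\max_{[0,1]}|P|$.
- *Hypercontractivity* (O'Donnell 2014, Chapter 10): a polynomial $q$ of degree at most $d$ in independent Bernoulli variables with means in $[\kappa/2,1-\kappa/2]$ satisfies $Eq^4\le C^d(Eq^2)^2$.

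**LEMMA 5.** *Let $P$ have degree at most $3d$ and be nonnegative on $[0,1]$, with maximum $M$ there.*

*(i) $M\lesssim\int_\theta^1P$.*

*(ii) If $P$ is also nonnegative on $[-1,0]$, then $|P'(0)|\le P(0)/\lambda+D^5\lambda M$ for $0<\lambda\le D^{-3}$.*

*Proof.* By Markov's inequality, $P\ge M/2$ on an interval of length $1/(36d^2)\ge2\theta$. This gives (i). Iterating the inequality gives $|P^{(j)}(0)|\le(18d^2)^jM$. Taylor's formula then yields $0\le P(\pm\lambda)\le P(0)\pm\lambda P'(0)+(18d^2\lambda)^2M$, which gives (ii). Q.E.D.

Under $P_x$ we evaluate the linear forms $Y_j$ and $\zeta_j$ at $\mathbf b-\mathbf p-\boldsymbol\beta$. Then $z_j=\bar z_j(x)+\zeta_j$, where $\bar z_j(x)=p_j+\beta_j+\nabla\eta_j$ and $\eta_0=0$. For the last slack, $\bar z_{m'+1}(x)=2H-\eta_{m'}$ and $\zeta_{m'+1}=0$.

**LEMMA 6.** *Let $T$ be a multiset of at most $d$ indices, let $\deg q\le d$, and let $w_j\ge\kappa/4$. For every $x$ with $|\beta_j|\le\kappa/4$,*

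$$E_x\Big[q^2\,\Big|\prod_{j\in T}\Big(1+\frac{\zeta_j}{w_j}\Big)-1\Big|\Big]\le\tfrac12E_xq^2.$$

*Proof.* By Lemma 2(i) and Hoeffding's inequality, the event that $|\zeta_j|>\kappa/(16d)$ for some $j\in T$ has probability at most $2d\exp(-ck/(\gamma d)^2)\le e^{-\sqrt k}$. Off this event, the absolute value is at most $e^{1/4}-1<0.3$. On it, the absolute value is at most $m^d$.

For fixed $x$, $q$ is a polynomial of degree at most $d$ in $\mathbf b$. By Cauchy–Schwarz and hypercontractivity, the event contributes at most $m^dC^de^{-\sqrt k/2}E_xq^2$. This is below $0.2\,E_xq^2$ because $d\log m\le k^{1/16}$. Q.E.D.

### B.2. What the Rare Scenarios Control

On binary vectors, $b_i$ and $1-b_i$ equal their squares and can be absorbed into $q$. It therefore suffices to show that (11) gives nonnegative expectation to $y_Sz_Tq^2$. Here $y_S$ and $z_T$ are products over multisets of size at most $d$, and $\deg q\le d$. The law $P_{\rm cor}$ is supported on feasible points, so we may ignore it.

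Fix $T$ and $q$, and define

$$\Psi(x)=E_x[z_Tq^2],\qquad\Psi^\circ(x)=E_x\Big[q^2\prod_{j\in T}(\bar z_j(x_0)+\zeta_j)\Big],\qquad J=\int\Psi\,d\nu.$$

Both $\Psi$ and $\Psi^\circ$ are polynomials in $x$ of degree at most $3d$. To see this, substitute (10), reduce by $b_j^2=b_j$, and replace each $b_j$ by $p_j+\beta_j$. Write $\Psi_0=\Psi(x_0)=\Psi^\circ(x_0)$.

Lemma 6 shows that $\Psi^\circ(x)\ge0$ whenever all $|\beta_j|\le\kappa/4$, *for arbitrary* $\boldsymbol\eta$. If in addition all $\bar z_j(x)\ge\kappa/4$, it gives

$$\Psi(x)\ge0,\qquad E_x[|z_T|q^2]\le3\Psi(x),\qquad\Psi^\circ(x)\le3\Psi(x)\prod_{j\in T}\frac{\bar z_j(x_0)}{\bar z_j(x)}.\tag{13}$$

These conditions hold for every parameter produced by the two rules of Section 4.3, even when $t,\tau,\alpha$ range over all of $[0,1]$.

**LEMMA 7.** *For every $I$ and every $\tau\in[0,1]$,*

$$\Psi(x_0+\tau r_I)\lesssim J,\qquad\Psi(x_0+\tau r'_I)\lesssim kJ.$$

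*The same bounds hold for $\Psi^\circ$.*

*Proof.* Consider the event that rule 1 is used with $\ell=|I|$ and that $I$ is selected with a plus sign. Given $(t,\tau,\alpha)$, its probability is at least $c\theta/\log m$.

Let $P(t,\tau,\alpha)$ be the conditional mean of $\Psi$ on this event. A monomial of $\Psi$ involves at most $3d$ selection indicators, so $P$ is a polynomial of degree at most $3d$ in each variable. It is nonnegative on $[0,1]^3$. Since $\Psi\ge0$ on all other outcomes, $\int_{[\theta,1]^3}P\lesssim J$.

Applying Lemma 5(i) in each variable gives $\max_{[0,1]^3}P\lesssim J$. At $t=0$ no other interval is selected, so $P(0,\tau,a/H)=\Psi(x_0+\tau r_I)$. This proves the first bound. The same argument applies to rule 2, where choosing the position of $I$ costs a further factor $k$.

Along either direction, $\bar z_j\ge\bar z_j(x_0)-\varepsilon\ge(1-\frac1{4d})\bar z_j(x_0)$. So (13) gives $\Psi^\circ\le4\Psi$ there. Q.E.D.

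In particular, $\Psi_0\lesssim J$.

For $x$ in the support of $\nu$ we have $\eta_j\ge\theta H/2$ and $|Y_j|\le k^3$. Hence $y_S/\prod_{j\in S}\eta_j$ is always within $1/6$ of 1. By (13),

$$\varrho\int E_x[y_Sz_Tq^2]\,d\nu\ \ge\ \frac Q{2H}\Big(\frac{\theta H}2\Big)^{|S|}J.\tag{14}$$

It remains to compare (14) with the possible negative contribution of $P_{x_0}$.

### B.3. Products with No Flow Factor or with Several

If $S$ is empty, every contribution is nonnegative by (13).

Suppose $|S|\ge2$. Under $P_{x_0}$ we have $|y_j|\le k^3$, so

$$|E_{x_0}[y_Sz_Tq^2]|\le3k^{3|S|}\Psi_0\lesssim k^{3|S|}J.$$

The right side of (14) is at least $(Q\theta^2k^2/8)\,k^{3|S|}J\ge Qk^{3|S|}J$. It dominates when $C_2$ is large enough.

### B.4. Products with One Flow Factor

Let $S=\{i\}$. We claim that

$$|E_{x_0}[Y_iz_Tq^2]|\le C\gamma^2\Psi_0+D^{C_1}J\tag{15}$$

for an absolute constant $C_1$, where $C$ does not depend on $C_a$. Given this claim, choose $C_a\ge C$. Since $y_i=a+Y_i$, we get $E_{x_0}[y_iz_Tq^2]\ge-D^{C_1}J$. The right side of (14) is $Q\theta J/4$, which dominates when $C_2\ge C_1+4$. So (15) finishes the proof of Lemma 4.

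**Step 1: the left side is a derivative.** For independent Bernoulli variables and any function $F(\mathbf b)$, $E[\xi_lF]$ equals $\sigma_l^2$ times the derivative of $EF$ with respect to the $l$th mean. Along the parameters $(\boldsymbol\beta,a\mathbf 1+\Phi\boldsymbol\beta)$, the flow in (10) remains the same function of $\mathbf b$. Therefore

$$E_{x_0}[Y_iz_Tq^2]=\partial_v\Psi(x_0),\qquad v=(\boldsymbol\beta^v,\Phi\boldsymbol\beta^v),\qquad\beta^v_l=\mathrm{Cov}(Y_i,b_l).$$

Moreover, $\partial_v\bar z_j=\chi_j$, where $\chi_j=\mathrm{Cov}(Y_i,\zeta_j)$. This vanishes outside the cell of $i$. The chain rule gives

$$\partial_v\Psi(x_0)=\partial_v\Psi^\circ(x_0)+\sum_{j\in T}\chi_jE_{x_0}[z_{T\setminus j}\,q^2].\tag{16}$$

**Step 2: the sum in (16).** By Lemmas 2(iii) and 6, each term is at most $C\gamma^2\Psi_0$ in absolute value. This suffices if at most one element of $T$, counted with multiplicity, lies in the cell of $i$.

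Otherwise let $I$ be that cell, and take $x=x_0+\tau r'_I$ with $\tau\in[\theta,1]$. For $j\in I$ we have

$$\frac{\bar z_j(x)}{\bar z_j(x_0)}\ge\max\Big\{1,\frac{\theta\varepsilon(k-1)}{1+a}\Big\}.$$

All other ratios are at least $1-\frac1{4d}$. At least two factors in (13) come from $I$, so

$$\Psi^\circ(x)\lesssim(\gamma^2/k)^2\,\Psi(x)\lesssim\gamma^4J/k.$$

Lemma 5(i), applied in $\tau$, gives $\Psi_0\lesssim\gamma^4J/k$. The sum in (16) is then $\lesssim\gamma^6J/k\le J$ in absolute value.

**Step 3: decomposing $v$.** A sequence $F$ on a cell has a Haar expansion. It equals its mean plus a combination of the functions $\mathbf 1_{I'}-\mathbf 1_{I''}$, where $I',I''$ are the two halves of a dyadic subinterval. Each coefficient is at most the variation of $F$ on that subinterval. The absolute coefficients therefore sum to at most $C\|F\|_{BV}\log m$.

Apply this to $\boldsymbol\beta^v$ and to $\nabla(\Phi\boldsymbol\beta^v)=\boldsymbol\chi-\boldsymbol\beta^v$. The latter has mean zero on the cell, because $\mathbf Y$ vanishes at the end of the cell. Two halves $I',I''$ have the same $I^+$, so

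$$\nabla\boldsymbol\eta^{I'}-\nabla\boldsymbol\eta^{I''}=\varepsilon k(\mathbf 1_{I'}-\mathbf 1_{I''}).$$

With Lemma 2(iii) we obtain

$$v=\sum_I\mu_Ir_I+\sum_I\mu'_Ir'_I,\qquad\sum_I|\mu_I|\le\gamma D^3,\qquad\sum_I|\mu'_I|\le\frac{\gamma^2D^3}k.$$

**Step 4: the derivative of $\Psi^\circ$.** For each direction $r$, the polynomial $\tau\mapsto\Psi^\circ(x_0+\tau r)$ is nonnegative on $[-1,1]$. Lemma 7 bounds it on $[0,1]$. Apply Lemma 5(ii) with $\lambda=D^3/\gamma$ for $r_I$ and with $\lambda=D^3/k$ for $r'_I$. Both values are at most $D^{-3}$. For an absolute constant $C'$, we get

$$|\partial_v\Psi^\circ(x_0)|\le\gamma D^3\Big(\frac{\gamma\Psi_0}{D^3}+\frac{D^{C'}J}{\gamma}\Big)+\frac{\gamma^2D^3}k\Big(\frac{k\Psi_0}{D^3}+D^{C'}J\Big)\le2\gamma^2\Psi_0+2D^{C'+3}J.$$

Together with Step 2, this proves (15). Q.E.D.

## Appendix C: Proof of Proposition 1

**The exact value.** Set $\xi_j=0$ for $j>m$. For an interval $I$, write $\xi(I)=\sum_{j\in I}\xi_j$ and $e(I)=(\xi(I)-\delta|I|/2)^+$. Let $\mathcal E$ be the maximum of $\sum e(I)^2$ over families of disjoint intervals in $\{1,\dots,m\}$. Then $W_{m+1}\le\sqrt{\mathcal E}$.

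Split the patients into maximal runs $[u,v]$ with $W_u=0$ and $W_i>0$ for $u<i\le v$. Consider a run with $v>u$, and let $e^*$ be the largest value of $e$ on its subintervals. In this run $W_i\le\xi([u,i))-\delta(i-u)\le e^*$. Since $W_v>0$, we have $e^*\ge\delta(v-u)/2$, so the run has length at most $4e^*/\delta$. Its total attendance is at most twice its length plus $e^*$, hence at most $9e^*/\delta$. It follows that

$$\sum_ib_iW_i\le9\mathcal E/\delta.$$

Given $I$, let $\ell$ be the largest power of two not exceeding $\max\{1,\delta|I|/4\}$. Let $I'$ be the union of the dyadic intervals of length $\ell$ that meet $I$. Then $|I'\setminus I|\le\delta|I|/2$. Since $\xi_j\ge-1$, this gives $e(I)\le|\xi(I')|$.

As $|I'|/\ell\le16/\delta$, the interval $I'$ splits into at most $C\log(1/\delta)$ dyadic intervals. Each of them meets $I$ and has length at most $2|I|$. A given dyadic interval can arise in this way from at most four disjoint intervals $I$. By Cauchy–Schwarz and (2),

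$$E\mathcal E\le C\log(1/\delta)\sum_{G\text{ dyadic},\ |G|\le2m}E\,\xi(G)^2\le Cm\log m\log(1/\delta).$$

Substitution in (1) proves the first bound.

**The doubly nonnegative value.** Write $\|q\|=(\tilde Eq^2)^{1/2}$ for affine $q$. Extend $y_i$ and $\xi_i$ by zero to all integers. Extend $b_i$ likewise, except that $b_{m+1}=\bar c$. Then $b_i+\nabla y_i$ is always a slack or zero.

Let $M\in[2m,4m)$ be a power of two, and let $\psi$ range over the orthonormal Haar basis of $\mathbb R^M$. Put

$$A=\sum_i\tilde Ey_i,\qquad N=\sum_\psi\|\psi\cdot\mathbf y\|.$$

The $\xi_j$ are orthogonal and have norm at most one. Expanding in the Haar basis therefore gives $|\sum_i\tilde Ey_i\xi_{i+t}|\le N$ for every shift $t$. The inequalities $\tilde Ez_j\ge0$ give $\tilde Ey_i\le m+\bar c\le2m$. Using $\tilde Ey_iz_j\ge0$, we find for every $\ell\ge1$ that

$$\sum_{i\in\mathbb Z}\|y_i-y_{i+\ell}\|^2=2\sum_i\tilde E[y_i(y_i-y_{i+\ell})]\le2\sum_{t=1}^\ell\sum_i\tilde Ey_ib_{i+t}\le2\ell(A+N+2\bar cm).$$

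There are $M/(2\ell)$ nonconstant Haar vectors with support of length $2\ell$. For these, the sum of $\|\psi\cdot\mathbf y\|^2$ is at most half the left side above. By Cauchy–Schwarz they contribute at most $\sqrt{M(A+N+2\bar cm)}$ to $N$. The constant vector contributes the same as the coarsest nonconstant one, since $\mathbf y$ vanishes on the right half. Hence $N\le C\log m\sqrt{m(A+N+\bar cm)}$, and so

$$N\le C\big(m\log^2m+\log m\sqrt{mA}+\sqrt{\bar c}\,m\log m\big).$$

Finally, $\sum_i\tilde E(b_i-s_i)y_i\le N-\delta A$. Maximizing over $A\ge0$ proves the second bound. Q.E.D.

## Appendix D: Proofs of the Main Results

For a schedule, define the waiting and idle times under mean attendance by

$$\omega_1=0,\qquad\omega_{i+1}=(\omega_i+p_i-s_i)^+,\qquad\iota_i=(s_i-p_i-\omega_i)^+.$$

They satisfy

$$s_i-p_i=\iota_i+\omega_i-\omega_{i+1}.\tag{17}$$

Call the schedule *regular* if $\sum_{i\le m}\omega_i\le m^{1.1}$. In the next two lemmas, $\delta$ is the spare capacity and lies in the range of Theorem 1.

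**LEMMA 8.** *A schedule that is not regular has $Z_B(\mathbf s)\ge\kappa c_wm^{1.1}$. A regular schedule has $\Delta(\mathbf s)\le\sum_i\iota_i\le2\delta m$.*

*Proof.* Under independent attendance, Jensen's inequality gives $Eb_iW_i\ge\kappa\omega_i$. This proves the first claim.

The sequence $\omega_i$ rises by at most one per step, so regularity implies $\max_i\omega_i\le m^{0.6}$. Let $\rho_i\ge1$ be the average of $1/p$ over $[g_i,g_{i+1}]$, with $\rho_i=1/p_i$ if $s_i=0$. Bounded variation gives $\sum_i|\rho_i-1/p_i|\le C$ and $\sum_i|\rho_{i+1}-\rho_i|\le C$. By (17) and summation by parts,

$$(1+\delta)m\ge\sum_is_i\rho_i\ge m-C+\sum_i\iota_i-Cm^{0.6}.$$

Thus $\sum_i\iota_i\le2\delta m$. Summing (17) gives $\Delta(\mathbf s)\le\sum_i\iota_i$. Q.E.D.

**LEMMA 9.** *A regular schedule has $Z_B(\mathbf s)\ge c\,c_wm\log m\log(1/\delta)/\delta$.*

*Proof.* Let $R$ be the largest power of two not exceeding $c_1\log(1/\delta)/\delta$, for a small constant $c_1$. If $\delta_0$ is small, then $\delta^{-1}\le R\le\delta^{-2}$. Call $\ell$ a *level* if it is a power of $R$ with $m^{1/4}\le\ell$ and $R\ell\le m^{1/2}$. There are at least $\log m/(8\log R)$ levels. Let $\ell_0$ be the smallest level and let $\ell_1$ be $R$ times the largest. We alter only the first $\bar m$ patients, where $\bar m$ is the largest multiple of $\ell_1$ not exceeding $m$. The others attend independently.

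*The law.* At level $\ell$, use cells of $R$ groups, each group having $\ell$ patients. In each cell draw $r$ independently and uniformly from $\{1,\dots,R\}$, and set $\beta_j=\frac\kappa2h_R(u(j)-r)$. Given $\boldsymbol\beta$, attendance is independent with means $p_j+\beta_j$. Give this law weight $R/\ell$. These weights sum to $o(1)$.

Let $\Pi_\ell(i,j)$ equal $1/\ell$ if $i$ and $j$ lie in the same dyadic interval of length $\ell$, and zero otherwise. By (7), the level-$\ell$ law has means $p_j$, and its weighted off-diagonal covariance is $\frac{\kappa^2}4(\Pi_\ell-\Pi_{R\ell})$. The sum over levels telescopes to $\frac{\kappa^2}4(\Pi_{\ell_0}-\Pi_{\ell_1})$.

To cancel this, draw a uniform perfect matching in each dyadic interval of length $\ell_0$. Make the pairs independent, each with the correct means and covariance $-\kappa^2$. This is possible because each joint probability of two independent patients is at least $\kappa^2$. Give this law weight $(\ell_0-1)/(4\ell_0)$. Do the same for $\ell_1$, with covariance $+\kappa^2$ and weight $(\ell_1-1)/(4\ell_1)$. Assign the remaining weight to independent attendance. The mixture satisfies (2).

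*The cost.* Fix a level $\ell$. Consider the $\bar m/(4\ell)$ pairs consisting of a cell and a value $r\le R/4$. For such a pair, let $j_0$ be the first patient of group $r+1$. Call the pair *good* if $\omega_{j_0}\le\ell$ and the sum of $\iota_j$ over the cell is at most $16\delta R\ell$.

By Lemma 8, at most a quarter of the pairs fail the second condition. If $\omega_{j_0}>\ell$, then the $\ell$ values of $\omega$ ending at $j_0$ sum to at least $\ell^2/2$. So at most $2m^{1.1}/\ell^2=o(m/\ell)$ pairs fail the first condition. At least half the pairs are therefore good.

Take a good pair, and a patient $i$ in one of the groups $r+R/4+1,\dots,r+R/2$. The properties of $h_R$ give $\sum_{j=j_0}^{i-1}\beta_j\ge c\ell\log R$. Conditional on $\boldsymbol\beta$, (17) yields

$$EW_i\ge\sum_{j=j_0}^{i-1}(p_j+\beta_j-s_j)\ge c\ell\log R-16\delta R\ell-\ell.$$

For small $c_1$ and $\delta_0$ this is at least a constant multiple of $\ell\log R$. Under the same conditioning, $b_i$ is independent of $W_i$ and has mean at least $\kappa$.

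Each good pair occurs with probability $1/R$ and covers $R\ell/4$ patients. So the level-$\ell$ law has $E\sum_ib_iW_i\ge cm\ell\log R$. Multiplying by $R/\ell$ and summing over levels gives at least $cmR\log m$, as required. Q.E.D.

**Proof of Theorem 1.** For the upper bounds, extend $p$ as a constant beyond $n$. Set $g_1=0$ and $g_{i+1}=g_i+p(g_i)+\kappa\delta/2$. By bounded variation,

$$\int_0^{g_{m+1}}\frac{dt}{p(t)}\le(1+\delta/2)m+C\le(1+\delta)m.$$

Hence $g_{m+1}\le n$. Add the remaining time to $s_m$, and apply Proposition 1 with parameter $\kappa\delta/2$, noting that $\Delta(\mathbf s)\le n\le2m$.

For the lower bounds, Lemma 8 shows that a schedule that is not regular costs more than all the claimed orders. For a regular schedule, Lemma 9 gives (a), while Lemma 8 and Proposition 2 give (b) and (c). Q.E.D.

**Proof of Corollary 1.** If $(d\log m)^{C_0}>m^{1/100}$, the conclusion holds already. Otherwise take the session with $\delta=(d\log m)^{-C_0}$. Theorem 1 gives $K\ge c\log m/\log(d\log m)$, which rearranges to the claim. Q.E.D.

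**Proof of Theorem 2.** Let $p$ be the show-up rate. Take $s_i=p+\epsilon$ for $i\ge1$, and put the remaining time in $s_0$. Since $\bar c\le m$, Proposition 1 gives $Z_{SDP}^*\le C\epsilon m$. So every minimizer $\mathbf s$ in the statement has $Z_d(\mathbf s)\le C\epsilon m$.

Let $\lambda\in(0,1)$ be a small constant. If $\Delta(\mathbf s)\le2\lambda\epsilon m$, then Proposition 2 with $\delta=\lambda\epsilon$ gives $Z_d(\mathbf s)\ge c\epsilon m/\lambda$. For small $\lambda$ this is a contradiction. Hence

$$Z_B(\mathbf s)\ge c_I\Delta(\mathbf s)\ge c\epsilon m.$$

Now take $s_i=p+\epsilon'$ for $i\ge1$, where $\epsilon'=\epsilon\sqrt{\log(1/\epsilon)/\log m}$. Since $\log(1/\epsilon')\le2\log(1/\epsilon)$, Proposition 1 gives $Z_P^*\le C\epsilon'm$. The ratio is at least $c\epsilon/\epsilon'$, which is the stated bound. Q.E.D.
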